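\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eop}{\rule{0.7em}{0.7em}}
\newcommand{\eq}{\triangleq}
\renewcommand{\l}{\ell}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\begin{center}
{\Large\bf On the Range of Optimality of Trivial\\[3pt]
Superimposed $(s,\l)$-Codes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the nonadaptive search of defective supersets \cite{dmtv}, the trivial
superimposed $(s,\l)$-code, $s\ge\l$, tests every $\l$-subset of a population
of $t$ samples. We study how large $t$ must be before a shorter code exists.
We prove that any superimposed $(s,\l)$-code has length at least
$\min\{\binom t\l,\binom{s+\l+1}{\l+1}\}$. Hence the trivial code is optimal
while $t-s-\l\le\Delta$, where $\Delta=s((1+\frac s{\l+1})^{1/\l}-1)$.
Our constructions show that this range of $t-s-\l$ is best possible up to an
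absolute constant factor for all $s\ge\l\ge1$, and up to a factor $1+o(1)$
when both $\l$ and $s/\l$ tend to infinity. For $s>\l$ the threshold has the
same order and asymptotics for arbitrary superset designs.
\end{abstract}

\section{Description of the Problem}

Throughout, $\eq$ means equality by definition and $[t]\eq\{1,\dots,t\}$ is a
population of {\it samples}. The numbers $s$ and $\l$ are positive integers
with $s+\l\le t$. A {\it pool} is a subset $G\subseteq[t]$. A {\it complex} is
a family of at most $s$ nonempty subsets of $[t]$, each of size at most $\l$
and none contained in another. A pool gives a positive result iff it contains
a member of the unknown complex.

\medskip
{\bf Definition 1} \cite{dmtv}. A series of $N$ pools is a {\it superset
$(s,\l)$-design} of length $N$ and size $t$ if distinct complexes give
distinct vectors of results.

\medskip
{\bf Definition 2} \cite{mp}. A pool $G$ {\it serves} a pair $(S,L)$ of
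disjoint sets if $L\subseteq G$ and $G\cap S=\varnothing$. A series of pools
is a {\it superimposed $(s,\l)$-code} (cover-free family) if every such pair
with $|S|\le s$, $|L|\le\l$ is served by one of them. The least length of such
a code of size $t$ is denoted by $N(t,s,\l)$.

\medskip
Every superimposed $(s,\l)$-code is a superset $(s,\l)$-design
\cite[Lemma 2]{dmtv}. Taking complements of pools gives
$N(t,s,\l)=N(t,\l,s)$, and we assume $s\ge\l$. The {\it trivial code} consists
of all $\binom t\l$ pools of size $\l$. D'yachkov, Macula, Torney and Vilenkin
\cite[Section 3]{dmtv} use it as an internal code for concatenation. They
observe that it cannot be shortened at $t=s+\l$, and they recommend it for
small $t$ only. We ask where exactly an improvement becomes possible.

\medskip
{\bf Definition 3.} Call $c\eq t-s-\l$ the {\it surplus}. Let $D(s,\l)$ be the
least surplus for which $N(t,s,\l)<\binom t\l$. Let $D^*(s,\l)$ be the least
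surplus for which some superset $(s,\l)$-design has length less than
$\binom t\l$.

\medskip
The case $\l=1$ is well understood. Bassalygo's bound (see \cite{dr}) says
that $N(t,s,1)\ge\min\{t,\binom{s+2}2\}$. The Erd\H os--Frankl--F\"uredi
conjecture \cite{eff}, proved asymptotically by Huang and Liu \cite{hl} and in
its strong form by Hu and Zhang \cite{hz}, replaces $\binom{s+2}2$ by
$(s+1)^2$.

For general $\l$, Engel \cite{e} proved that $D(s,\l)>s/\l$, see also
\cite{hm}. Another condition for optimality is due to Kim and Lebedev
\cite{kl}. To our knowledge, for $\l\ge2$ exact optimality was known only for
surplus $O(s/\l)$. For fixed $\l$, Abdi and Bshouty \cite{ab} proved that the
trivial code has the optimal {\it order} of length when
$s=\Omega((t\log t)^{\l/(\l+1)})$. In the other direction, the greedy covering
bound \cite[Corollary 8]{hm} exceeds the fractional optimum by the factor
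$1+\ln\binom{t-\l}s$. This factor grows with $s$, both when $\l$ is fixed and
when $s/\l$ and $c$ are fixed, and it has to be avoided to obtain a result for
all $s$ and $\l$.

Put
$$
\rho\eq\frac s\l,\qquad R\eq\frac{s+\l+1}{\l+1},\qquad
\Delta\eq s\left(R^{1/\l}-1\right).
$$

{\bf Theorem.} {\it There is an absolute constant $K$ such that the following
statements hold.
\begin{enumerate}
\item For all $s\ge\l\ge1$ we have $\Delta<D(s,\l)\le K\Delta$.
\item If $\min\{\l,s/\l\}\to\infty$, then $D(s,\l)=(1+o(1))\Delta$.
\item For all $s>\l\ge1$ we have $\Delta/4<D^*(s,\l)\le K\Delta$.
If $\min\{\l,s/\l\}\to\infty$, then $D^*(s,\l)=(1+o(1))\Delta$.
\end{enumerate}}

For fixed $\l$ the threshold therefore has order $s^{1+1/\l}$. If
$\l/\ln s\to\infty$ and $s/\l\to\infty$, it is asymptotic to
$(s/\l)\ln(s/\l)$. Neither of the two conditions in statement~2 can be
omitted.

Section 2 proves the lower bound, which extends Bassalygo's bound to every
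$\l$. Section~3 gives the constructions and completes the proof of the
Theorem. Numerical values and boundary cases are collected in section~4.

\section{Lower bound for superimposed codes}

\subsection{Notations}

Since $t\ge s+\l$, it is enough to check Definition 2 for $|S|=s$ and
$|L|=\l$. Put $B\eq\binom{s+\l}\l$. Then
\begin{equation}\label{R}
\binom{s+\l+1}{\l+1}=RB,\qquad \frac32\le R\le1+\rho\le2R,\qquad
\Delta\ge\rho\ln R.
\end{equation}
From $\binom t\l/B=\prod_{i=1}^\l(1+\frac c{s+i})$ we get
\begin{equation}\label{Q}
\left(1+\frac c{s+\l}\right)^{\l}B\le\binom t\l\le
\left(1+\frac cs\right)^{\l}B.
\end{equation}
Constants in $O(\cdot)$ are absolute unless a parameter is said to be fixed.
The first lemma shows that $D(s,\l)$ is a true threshold.

\medskip
{\bf Lemma 1.} {\it The trivial code is optimal iff $c<D(s,\l)$.}

{\bf Proof.} Take a code of size $t$ and length $N<\binom t\l$. Add a new
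sample, and add all pools of size $\l$ which contain it. The result is a code
of size $t+1$ and length $N+\binom t{\l-1}<\binom{t+1}\l$.~\eop

\subsection{The bound}

Following \cite{ab}, which builds on \cite{aa}, we consider an $\l$-set that is
not a pool and hit the pools containing it partly by random samples and partly
one at a time. The new point is a weighted sum over the number of random
samples, which treats pools of all sizes at once and can be evaluated exactly.

\medskip
{\bf Lemma 2.} {\it For all $t\ge s+\l$,}
$$
N(t,s,\l)\ge\min\left\{\binom t\l,\binom{s+\l+1}{\l+1}\right\}.
$$

{\bf Proof.} Let $G_1,\dots,G_N$ be a superimposed $(s,\l)$-code. Give each
$\l$-set $L$ the weight
$$
w(L)\eq\sum_{n:\,G_n\supseteq L}\binom{|G_n|}\l^{-1}.
$$
Each pool contributes at most $1$ to the total weight, so $\sum_Lw(L)\le N$.
If $L$ is itself a pool, then $w(L)\ge1$. It remains to prove that
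$w(L)\ge\binom{s+\l+1}{\l+1}/\binom t\l$ when $L$ is not a pool.

Let $I\subseteq[t]\setminus L$ and $|I|=i\le s$. At least $s+1-i$ pools serve
$(I,L)$. Otherwise we could add to $I$ one sample outside $L$ from each of
these pools and obtain a set $S$, $|S|\le s$, such that no pool serves $(S,L)$.

Put $u\eq t-\l$ and $j_n\eq|G_n|-\l$. Averaging over all $I$ of size $i$ gives
\begin{equation}\label{avg}
\sum_{n:\,G_n\supseteq L}\binom{u-i}{j_n}\binom u{j_n}^{-1}\ge s+1-i,
\qquad 0\le i\le s.
\end{equation}
Counting the $(\l+j)$-subsets of $[a+\l]$ by the position $\l+i$ of their
$\l$-th element, we have
\begin{equation}\label{id}
\sum_{i=0}^a\binom{i+\l-1}{\l-1}\binom{a-i}j=\binom{a+\l}{\l+j}.
\end{equation}
Multiply \eqref{avg} by $\binom{i+\l-1}{\l-1}$ and sum over $i$. By \eqref{id}
with $a=s+1$, $j=1$, the right side becomes $\binom{s+\l+1}{\l+1}$. By
\eqref{id} with $a=u\ge s$, the left side is at most
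$$
\sum_{n:\,G_n\supseteq L}\binom t{\l+j_n}\binom{t-\l}{j_n}^{-1}
=\sum_{n:\,G_n\supseteq L}\binom t\l\binom{\l+j_n}\l^{-1}
=\binom t\l w(L).\quad\eop
$$

If $c\le\Delta$, then $\binom t\l\le RB$ by \eqref{Q}. So Lemma 2 and
\eqref{R} give
\begin{equation}\label{low}
D(s,\l)>\Delta.
\end{equation}

\subsection{Superset designs}

{\bf Lemma 3.} {\it If $s>\l$, then $1\le D^*(s,\l)\le D(s,\l)$ and
$\Delta<(1+2/s)D^*(s,\l)+2$.}

{\bf Proof.} Codes are designs, so $D^*\le D$. It is known \cite{dvmt} that a
superset $(s,\l)$-design is a superimposed $(s-1,\l)$-code. Indeed, let $S$ and
$L$ be disjoint, $|S|=s-1$, $|L|=\l$. A pool which distinguishes the complex of
all singletons of $S$ from the same complex with $L$ added must serve $(S,L)$.

By Lemma 2, a design has length at least $\min\{\binom t\l,\binom{s+\l}{\l+1}\}$,
and $\binom{s+\l}{\l+1}=(R-1)B$. Hence \eqref{Q} gives
$$
D^*>\Delta'\eq s\left((R-1)^{1/\l}-1\right)\ge0.
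$$
By concavity of the function $z^{1/\l}$,
$$
\Delta-\Delta'\le\frac{s\,(R-1)^{1/\l}}{\l(R-1)}\le2(R-1)^{1/\l}
=2+\frac{2\Delta'}s.\quad\eop
$$

\section{Constructions of shorter codes}

\subsection{Bounded $\l$}

We use \cite[Lemma 8]{dmtv} with $\lambda=1$, an extension of the
Kautz--Singleton construction \cite{ks}. It states that if $q\ge s\l$ is a
prime power and there is a superimposed $(s,\l)$-code of size $q$ and length
$N_1$, then there is one of size $q^2$ and length $(s\l+1)N_1$.

\medskip
{\bf Lemma 4.} {\it If $q\ge s\l+2$ is a prime power, then
$D(s,\l)\le q^{1+1/\l}$. In particular, $D(s,\l)\le(4s\l)^{1+1/\l}$.}

{\bf Proof.} Note that $q\ge s+\l$. Use the trivial internal code and keep only
$t=\lceil q^{1+1/\l}\rceil\le q^2$ samples. The length is
$(s\l+1)\binom q\l<(t/q)^\l\binom q\l\le\binom t\l$. For the last claim, take a
power of two with $s\l+1<q\le2(s\l+1)$.~\eop

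\subsection{Concatenated construction for $s\ge2^\l$}

Lemma 4 loses a factor of order $\l$. We keep the external Reed--Solomon code
and replace the internal code by many small codes, placed on binary subspaces
of the alphabet. By linearity, few samples of $S$ fall into the subspaces
generated by $L$. Splitting $L$ into groups keeps these subspaces small.

\medskip
{\bf Lemma 5.} {\it There are absolute constants $K_1$ and $\l_1$ such that,
for $\l\ge\l_1$ and $s\ge2^\l$, the trivial code is not optimal for some}
$$
t\le\left(1+K_1\l^{-1/3}\ln\l\right)s\rho^{1/\l}.
$$

{\bf Proof.} We assume throughout that $\l$ is large enough. Put
$k\eq\lceil\l^{1/3}\rceil$ and $r\eq\lceil\l/k\rceil$. Write
$\l=k_1+\dots+k_r$, where $k_1=\dots=k_{r-1}=k$ and $1\le k_r\le k$. Define
$q=2^d$, $y$ and $M$ by
$$
sk(\l+1)\le q<2sk(\l+1),\qquad
y\eq\left\lfloor\frac{\l+1}\l\cdot\frac{2^ks}q\right\rfloor,\qquad M\eq r2^k.
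$$
Then $d\ge\l\ge2k$, $y\ge1$ and $y+\l\le M$. Let
$\gamma\eq\frac12K_1\l^{-1/3}\ln\l$. The constant $K_1$ is chosen at the end,
and $\l_1$ after it, so that $\gamma\le1$. Put
$$
h\eq\left\lceil(1+\gamma)\rho^{1+1/\l}\right\rceil+1,\qquad t\eq\l h.
$$
Since $2\l\le\gamma s$, we have
$s+\l\le t\le(1+2\gamma)s\rho^{1/\l}\le3s^{3/2}$.

\smallskip
{\it External code.} Split $[t]$ into parts $V_1,\dots,V_r$ with $|V_a|=k_ah$.
Assign to the samples $v$ independent uniformly random polynomials $f_v$ of
degree at most $1$ over $\F_q$. Call $L$ {\it balanced} if $|L\cap V_a|=k_a$
for all $a$. For such $L$, let $U_a$ be the $\F_2$-span of
$\{f_v:v\in L\cap V_a\}$, so that $|U_a|\le2^k$. Call a balanced set $L$
{\it good} if $f_v\notin U_a$ for all $a$ and all $v\in V_a\setminus L$.

A balanced set fails to be good with probability at most $t2^k/q^2\le1/2$,
because $2^k\le\sqrt s$. Fix the polynomials so that at least half of the
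balanced sets are good. Using $k_a!\le ek\,(k_a/e)^{k_a}$, we see that the
number $F$ of good sets satisfies
\begin{equation}\label{F}
F\ge\frac12\prod_{a=1}^r\binom{k_ah}{k_a}\ge\frac{(e(h-1))^\l}{2(ek)^r}
\ge\frac{(1+\gamma)^\l}{2(ek)^r}\,\rho\,(e\rho)^\l.
\end{equation}

{\it Internal code.} Put each element of $[M]$ into a random pool independently
with probability $\l/(y+\l)$. This pool serves a given pair of sets of sizes
$y$ and $\l$ with probability at least $(e(1+y/\l))^{-\l}$. There are at most
$3^M<e^{2M}$ pairs. By the union bound there is a superimposed $(y,\l)$-code
$X'$ of size $M$ and length $N'\le3M(e(1+y/\l))^\l$. Since
$q/(2^k\rho)<2k\l(\l+1)2^{-k}\le1/\l$, we have
$1+y/\l\le(1+2/\l)2^k\rho/q$. Therefore
\begin{equation}\label{inner}
N'\le3e^2M\,(e\rho)^\l\,(2^k/q)^\l.
\end{equation}

{\it Pools.} Consider all tuples $W=(W_1,\dots,W_r)$, where $W_a$ is an
$\F_2$-subspace of $\F_q$ of dimension at most $k_a$. For each $W$ fix an
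injection $\varphi_W$ of $\{(a,w):a\in[r],\,w\in W_a\}$ into $[M]$. For each
$\alpha\in\F_q$, each $W$ and each pool $G'$ of $X'$, form the pool
\begin{equation}\label{pool}
\bigcup_{a=1}^r\left\{v\in V_a:\ f_v(\alpha)\in W_a,\
\varphi_W(a,f_v(\alpha))\in G'\right\}.
\end{equation}

Let us show that these pools serve every pair $(S,L)$ with $L$ good and
$|S|=s$. For $\alpha\in\F_q$ put $W_a(\alpha)\eq\{f(\alpha):f\in U_a\}$. This is
a subspace of dimension at most $k_a$. Say that $v\in S\cap V_a$ is
{\it present} at $\alpha$ if $f_v(\alpha)\in W_a(\alpha)$, and that it
{\it collides} at $\alpha$ if $f_v(\alpha)=f_{v'}(\alpha)$ for some
$v'\in L\cap V_a$.

As $L$ is good, $f_v$ agrees with each $f\in U_a$ in at most one point. So $v$
is present at no more than $2^k$ points and collides at no more than $k$
points. The number of points with a collision, or with more than $y$ present
samples, is thus at most
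$$
sk+\frac{2^ks}{y+1}<\frac q{\l+1}+\frac{q\l}{\l+1}=q.
$$
Take any other point $\alpha$ and put $W=(W_1(\alpha),\dots,W_r(\alpha))$. The
map $v\mapsto\varphi_W(a,f_v(\alpha))$, $v\in V_a$, sends the present samples of
$S$ and the samples of $L$ to disjoint subsets of $[M]$ of sizes at most $y$
and $\l$. Some $G'$ serves this pair, and the corresponding pool \eqref{pool}
serves $(S,L)$.

\smallskip
{\it Length.} The space $\F_2^d$ has at most $4\cdot2^{i(d-i)}$ subspaces of
dimension $i$, and this bound increases for $i\le d/2$. Also
$\sum_ak_a^2\ge k\l-k^2$. Hence the number of tuples $W$ is at most
$$
\prod_{a=1}^r4(k+1)2^{k_a(d-k_a)}\le(4k+4)^r\,2^{k^2}(q/2^k)^\l.
$$
By \eqref{inner} and $q<2k\l(\l+1)\rho$, the number $N_0$ of pools \eqref{pool}
satisfies
$$
N_0\le3e^2Mq\,(4k+4)^r\,2^{k^2}(e\rho)^\l
\le\rho\,(e\rho)^\l\exp\left(O(\l^{2/3}\ln\l)\right),
$$
where the implied constant does not depend on $K_1$. In \eqref{F} we have
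$2(ek)^r=\exp(O(\l^{2/3}\ln\l))$ and
$(1+\gamma)^\l\ge\exp(\frac14K_1\l^{2/3}\ln\l)$. So $N_0<F$ for a large enough
$K_1$. The pools \eqref{pool}, together with all $\l$-sets which are not good,
form a superimposed $(s,\l)$-code of length $N_0+\binom t\l-F<\binom t\l$.~\eop

\subsection{Subspace construction for small surplus}

A pool $G$ serves a pair $(S,L)$ with $|S|=s$, $|L|=\l$ iff
$L\subseteq G\subseteq L\cup Z$, where $Z=[t]\setminus(S\cup L)$ has $c$
elements. A code is therefore a set of vertices which meets certain
$c$-dimensional subcubes of the Boolean cube. Ellis, Ivan and Leader \cite{eil}
used linearly dependent sets to meet subcubes, and Peji\'c
\cite[Section 4]{p} added a random family of subspaces. The next proof uses
this device. Our contribution here is the estimate, which is uniform in $s$ and
$\l$ and can be compared with Lemma~2.

\medskip
{\bf Lemma 6.} {\it There is an absolute constant $K_2$ such that, for all
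$s\ge\l\ge1$ and $c\ge1$, with $x\eq c/\rho$,}
$$
N(s+\l+c,s,\l)\le K_2\,(1+x)^{5/2}\ln(1+\rho)\binom{s+\l+1}{\l+1}.
$$

{\bf Proof.} Put $p\eq1/(1+\rho)$ and $b(i,n)\eq\binom nip^i(1-p)^{n-i}$. The
number $b(i,n+1)$ is a convex combination of $b(i,n)$ and $b(i-1,n)$, so
$\max_ib(i,n)$ does not increase with $n$. For $n=s+\l$ the maximum is attained
at $i=np=\l$. Hence $b(\l+i,t)\le b(\l,s+\l)$, that is,
\begin{equation}\label{mode}
\binom t{\l+i}p^i(1-p)^{c-i}\le B\qquad\mbox{for all }i\ge0.
\end{equation}
The distribution $b(\cdot,c)$ has mean and variance at most $x$. By Chebyshev's
inequality, at least $3/4$ of its mass lies within $2\sqrt x$ of the mean, on
at most $4\sqrt x+1$ integers. So there is an integer $j$ with
$0\le j\le\min\{c,2x+1\}$ and $b(j,c)\ge1/(6\sqrt{1+x})$. Since
$(1-p)^{-c}\le e^x$, inequality \eqref{mode} gives
\begin{equation}\label{three}
\begin{gathered}
\binom t\l\le e^xB,\qquad
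\binom t{\l+j}\le6\sqrt{1+x}\,\binom cjB,\\
\binom t{\l+j+1}\le(1+\rho)^{j+1}e^xB.
\end{gathered}
\end{equation}
Put
$$
m\eq\lceil(j+1)\log_2(2+2\rho)+2x\rceil,\qquad\mu\eq(mc+x)\Big/\binom cj.
$$
Assign to the samples independent uniformly random vectors of $\F_2^{\l+m}$,
and write $\langle G\rangle$ for the span of the vectors of a set $G$.
Independently of the vectors, {\it mark} the subspaces of $\F_2^{\l+m}$
independently, each with probability $1-e^{-\mu}\le\mu$. Take the following
pools:
\begin{itemize}
\item[(a)] all $(\l+j+1)$-sets whose vectors are linearly dependent;
\item[(b)] all $(\l+j)$-sets $G$ such that $\langle G\rangle$ is marked;
\item[(c)] all $\l$-sets $L$ such that some pair $(S,L)$, $|S|=s$, is not served
by the pools (a) and (b).
\end{itemize}
These pools always form a superimposed $(s,\l)$-code. We estimate its expected
length by \eqref{three}.

A given $(\l+j+1)$-set is dependent with probability at most $2^{j+1-m}$, so the
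expected number of pools (a) is at most $B$. The expected number of pools (b)
is at most $6\sqrt{1+x}\,(mc+x)B$.

Now fix an $\l$-set $L$. It is dependent with probability at most
$2^{-m}\le e^{-x}$. Condition on all the vectors, and suppose that $L$ is
independent. Let $Z$ be a $c$-set disjoint from $L$ such that no pool (a) lies
between $L$ and $L\cup Z$. Then the $\binom cj$ spaces $\langle L\cup J\rangle$,
$J\subseteq Z$, $|J|=j$, are distinct. Indeed, if $J$ and $J'$ gave the same
space and $v\in J'\setminus J$, then $L\cup J\cup\{v\}$ would be dependent. So
the probability that none of these spaces is marked equals $e^{-mc-x}$.

This family of spaces is determined by $c$ vectors of the quotient
$\F_2^{\l+m}/\langle L\rangle$, which has $2^m$ elements. Hence at most $2^{mc}$
different families arise as $Z$ varies. It follows that $L$ is a pool (c) with
probability at most $e^{-x}+2^{mc}e^{-mc-x}\le2e^{-x}$, and the expected number
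of pools (c) is at most $2B$.

Thus $N(t,s,\l)\le(6\sqrt{1+x}\,(mc+x)+3)B$. It remains to substitute
$m=O((1+x)\ln(1+\rho))$, $c=\rho x$ and $\rho B\le2RB$.~\eop

\subsection{Proof of the Theorem}

Fix $A>0$ such that $e^A>K_2(35+7A)^{5/2}$. Then fix $\l_0\ge\max\{\l_1,2\}$ such
that all $\l\ge\l_0$ satisfy $4\ln(3+\l)+A\le\l$ and $(\l+1)^{1/\l}\le4/3$. In
view of \eqref{low}, statements 1 and 2 require only an upper bound on
$D=D(s,\l)$.

\smallskip
{\it Case 1: $\l<\l_0$.} By \eqref{R},
$$
\Delta=sR^{1/\l}\left(1-R^{-1/\l}\right)\ge
s\left(\frac s{\l+1}\right)^{1/\l}\left(1-(2/3)^{1/\l}\right).
$$
So Lemma 4 gives $D=O(\Delta)$.

\smallskip
{\it Case 2: $\l\ge\l_0$ and $s\ge2^\l$.} Here
$R^{1/\l}\ge2(\l+1)^{-1/\l}\ge3/2$, and so $sR^{1/\l}\le3\Delta$. Lemma 5 and
the inequality $\rho\le2R$ give
$$
D\le\left(1+O(\l^{-1/3}\ln\l)\right)sR^{1/\l}-s
\le\left(1+O(\l^{-1/3}\ln\l)\right)\Delta.
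$$
The last factor is bounded and tends to $1$ as $\l\to\infty$.

\smallskip
{\it Case 3: $\l\ge\l_0$ and $s<2^\l$.} Put $\Lambda\eq\ln R$ and
$g\eq4\ln(3+\Lambda)+A$. Since $R\le s$, we have $\Lambda\le\l$ and $g\le\l$.
Take
$$
c\eq\left\lceil(s+\l)\left(e^{(\Lambda+g)/\l}-1\right)\right\rceil.
$$
By \eqref{Q}, $\binom t\l\ge e^gRB$. As $e^z-1\le3.5z$ for $0\le z\le2$, the
number $x=c/\rho$ satisfies
$$
1+x\le2+7(\Lambda+g)\le(35+7A)(3+\Lambda).
$$
Also $\ln(1+\rho)\le3+\Lambda$. Lemma 6 now gives
$$
N(t,s,\l)\le K_2(35+7A)^{5/2}(3+\Lambda)^{7/2}RB<e^gRB\le\binom t\l.
$$
Hence $D\le c$. By the mean value theorem,
$c\le1+(1+1/\rho)(\Delta+e^2\rho g)$. Since $\Delta\ge\rho\Lambda$, we obtain
$$
\frac D\Delta\le\frac1{\rho\Lambda}+
\left(1+\frac1\rho\right)\left(1+\frac{e^2g}\Lambda\right).
$$
The right side is bounded, because $\rho\ge1$ and $\Lambda\ge\ln(3/2)$. It tends
to $1$ as $\rho\to\infty$.

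\smallskip
The three cases prove statement 1. Cases 2 and 3 prove statement 2. For $s>\l$,
Lemma~3 gives $\Delta<4D^*$ and $D^*\le D$. If $\rho\to\infty$, then
$s\to\infty$ and $\Delta\to\infty$, so the same lemma gives
$D^*\ge(1-o(1))\Delta$. This proves statement~3.~\eop

\section{Examples}

{\bf 1.} The table shows the largest size $t$ for which the optimality of the
trivial code follows from Engel's condition and from Lemma 2.
\begin{center}
\begin{tabular}{llccccc}
\hline
&$s=$&5&10&20&50&100\\
\hline
$\l=2$&Engel \cite{e}&9&17&32&77&152\\
&Lemma 2&11&24&60&216&595\\
\hline
$\l=3$&Engel \cite{e}&9&16&29&69&136\\
&Lemma 2&10&19&40&124&303\\
\hline
\end{tabular}
\end{center}
For $s=\l=2$, Lemma 2 gives optimality for $t\le5$. This is exact, since
\cite[Section 4]{dmtv} contains a code of size $6$ and length $14<\binom62$.

\medskip
{\bf 2.} Fix $\l$ and $\lambda\ge1$, and let $s\to\infty$. The concatenated
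codes of \cite[Lemma 8]{dmtv}, with the trivial internal code and $q=O(s)$,
have size at least $s^{\lambda+1}$ and length $O(s^{\l+1})$. By Lemma 2 and the
proof of Lemma 3, every superset $(s,\l)$-design of size $t\ge s^{1+1/\l}$ has
length $\Omega(s^{\l+1})$. So these codes can be improved by a constant factor
at most. For $s^{1+1/\l}\le t\le s^2$ and $\l\ge2$, the lower bounds of
\cite{ab} are smaller by a power of $\ln s$.

\medskip
{\bf 3.} Both conditions in statement 2 of the Theorem are needed. For $\l=1$
we have $\Delta=s^2/2$, while \cite{hz} and Lemma 4 with a prime $q\sim s$ give
$D(s,1)\sim s^2$. For $s=\l$ we have $\Delta\le R-1<1$, while Lemma 2 gives
$D(\l,\l)\ge2$. When $\l\ge2$ is fixed or $s/\l$ is bounded, our results
determine the order of $D(s,\l)$ but not the leading constant.

\end{document}
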